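\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amsfonts,fullpage,mathptmx}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}

\title{A short proof of convergence for the computational methods\\ of online bin stretching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The optimal stretching factor of online bin stretching can be bounded from below and from above by solving two finite games, which depend on a granularity $g$. Lhomme, Catusse and Brauner proved that both bounds tend to the optimum, with an error of order $m/\sqrt g$ for $m$ bins. This paper gives a shorter proof, based on a strategy with two rules and one invariant. The proof needs neither a change of granularity nor a repacking lemma. It also gives more: the values of the two games differ by at most $3/\sqrt g$, whatever the number of bins.
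\end{abstract}

\section{Online bin stretching and its two finite games}

In online bin stretching, a problem due to Azar and Regev \cite{AR}, finitely many items of positive real size arrive one at a time. Each has to be assigned for good to one of $m$ bins before the next is seen. The input comes with the promise that it can be packed into $m$ bins of size $1$. The \textit{stretching factor} of a deterministic online algorithm is the supremum, over all inputs, of its largest bin load. We write $v^*$ for the infimum of the stretching factors. Always choosing a least loaded bin \cite{Graham} shows that $v^*\leq 2$, since that load and the new item are both at most $1$.

For small $m\geq 3$, many of the best bounds on $v^*$ come from solving a finite game by computer. One game gives lower bounds $\ell_g$ \cite{GBK,BS,LRCB} and another gives upper bounds $u_g$ \cite{Lies}, where the integer $g\geq 1$ is the \textit{granularity}. Lhomme, Catusse and Brauner \cite{LCB} proved that $u_g$ tends to $v^*$, and derived the same for $\ell_g$. They play the upper bound game by simulating an online algorithm on items that are rounded up. Such items may break the packing promise. The simulation therefore uses larger bins, and its validity rests on a repacking lemma and on a bound, depending on $m$, for the drift between the two packings.

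Our proof keeps the frame of \cite{LCB}. We take from that paper the simulation, the threshold $\sqrt g$ between small and large items, and the placement of small items in bins that lag behind the simulation. The observation that a strategy for the lower bound game can serve as the simulated algorithm is also theirs. What changes is the simulated input: large items are rounded \textit{down}, and small items are replaced by \textit{grains of size $1/g$}, released only on demand. This input respects the original promise, so nothing has to be repacked.

Replacing small jobs by equal grains is a classical device in approximation schemes; see \cite{AAWY}. Chen, Ye and Zhang \cite{CYZ} use it online to approximate the best competitive ratio for makespan minimization, and other schemes of that kind appear in \cite{LMMW,MW}. For randomized bin stretching, \cite[Appendix~B]{LCBrand} proves convergence of discretized lower bounds by extending a discrete algorithm to real inputs. These results do not concern $u_g$, and none of them is needed below.

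We now recall the two games as formulated in \cite{LCB}. From here on, all sizes are multiplied by $g$, so the promise is that the items fit into $m$ bins of size $g$.

\subsection{The game for lower bounds}\label{sec:lower}

In each round the \textit{adversary} sends an item of positive integer size, and the \textit{algorithm} chooses a bin for it. The items sent must fit into $m$ bins of size $g$. Play stops when no item can be sent, and the score is the largest load divided by $g$. The algorithm minimizes the score, the adversary maximizes it, and $\ell_g$ is the min-max value.

Every online algorithm is a strategy in this game, so $\ell_g\leq v^*$. Loads never decrease, so an optimal strategy keeps all loads at most $g\ell_g$ throughout the play.

\subsection{The game for upper bounds}\label{sec:upper}

In this game, due to Lieskovsk\'y \cite{Lies}, a size or load $x>0$ is represented by its \textit{class} $c(x)=\lceil x\rceil-1$, and $c(0)=0$. Bin $j$ has a load class $b_j$, initially $0$. In each round the adversary announces an integer class $y\geq0$, and the algorithm chooses a bin $j$. The adversary then raises $b_j$ by $y$ or by $y+1$; the second choice is an \textit{overflow}. The adversary has to obey three rules:
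\begin{itemize}
\item[(R1)] the announced classes, viewed as item sizes, fit into $m$ bins of size $g-1$;
\item[(R2)] $\sum_j b_j\leq mg-1$ at all times;
\item[(R3)] an item of class $0$ always overflows.
\end{itemize}
By (R2) and (R3), a class $y$ may be announced only if
\begin{equation}\label{eq:room}
\sum_j b_j+\max(y,1)\leq mg-1.
\end{equation}
Play stops when no class can be announced. The score is $(\max_j b_j+1)/g$, and $u_g$ is the min-max value.

The inequality $v^*\leq u_g$ comes from \cite{Lies} and is taken as known in \cite{LCB}. We include the argument for completeness. Adding an item $x>0$ to a load $\lambda\geq 0$ raises the class of the load by $c(x)$ or $c(x)+1$, because
\[
c(\lambda)+c(x)<\lambda+x\leq c(\lambda)+c(x)+2.
\]
Pack a real item $x$ as follows. If some bin can take it without changing class, put it there and play no round. Otherwise announce $c(x)$ to an optimal strategy, use the bin it chooses, and report the true increase in class. Whichever bin is chosen, this increase is positive, which gives (R3). Rules (R1) and (R2) follow from the promise, since the class of a positive number is an integer strictly below it. The play is thus legal, and the real load of each bin $j$ is at most $b_j+1\leq gu_g$.

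\section{Convergence}

The obstacle to convergence is that a bin may receive about $g$ items, each of which may overflow. We overcome it by comparing the two games at the same granularity.

\begin{theorem}\label{thm:main}
For all integers $m,g\geq1$,
\[
\ell_g\;\leq\; v^*\;\leq\; u_g\;\leq\;\ell_g+\frac{3}{\sqrt g}.
\]
In particular, $u_g$ and $\ell_g$ both tend to $v^*$ as $g\to+\infty$, uniformly in $m$.
\end{theorem}

\textit{Idea of the proof}: We simulate a strategy $A$ for the lower bound game. A large item is passed to $A$ without its overflow, which causes only a small relative error. For a small item, we feed $A$ items of size $1$ until one of its bins overtakes ours, and we use that bin. The two loads differ by exactly $1$ at that moment, so errors due to small items do not add up.

\medskip
\textbf{Notation:}
\begin{itemize}
\item $s=\lceil\sqrt g\,\rceil$. A class $y$ is \textit{large} if $y\geq s$, and \textit{small} if $y\leq s-1$.
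\item $A$ is an optimal strategy for the algorithm in the lower bound game of granularity $g$.
\item $a_j$ is the current load of bin $j$ in the simulated play of $A$, and $b_j$ is the current load class of bin $j$ in the upper bound game. All of these start at $0$.
\end{itemize}

\begin{proof}
The first two inequalities were shown in Sections~\ref{sec:lower} and~\ref{sec:upper}. For the third, play the upper bound game as follows when a class $y$ is announced.
\begin{itemize}
\item If $y$ is large, give $A$ an item of size $y$, and choose the bin that $A$ chooses.
\item If $y$ is small, give $A$ items of size $1$, one at a time, until $a_j>b_j$ for some bin $j$. Choose that bin.
\end{itemize}
We show by induction on the rounds that this strategy is well-defined and that, between rounds,
\begin{equation}\label{eq:inv}
a_j\;\leq\; b_j\;\leq\;\Big(1+\frac1s\Big)a_j+s-1\qquad\text{for every bin } j.
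\end{equation}
This is true at the start. Assume that it holds when $y$ is announced.

\textbf{The round is well-defined.} Whenever $A$ is about to receive an item, $a_j\leq b_j$ for all $j$. For the first item of the round this is \eqref{eq:inv}, and for later items it is the reason we have not stopped. The new item has size at most $\max(y,1)$. By \eqref{eq:room}, the items given to $A$, including the new one, therefore have total size less than $mg$. They consist of some of the announced classes and of items of size $1$. By (R1), the former fit into $m$ bins of size $g$. The free spaces in this packing are integers, and their sum exceeds the number of items of size $1$, so those fit as well. Hence the new item is legal for $A$. As the total size stays below $mg$, the loop for a small class terminates.

\textbf{The invariant is preserved.} Let $j$ be the chosen bin. If $y$ is large, then $a_j$ grows by $y$, while $b_j$ grows by at least $y$ and at most $y+1\leq(1+1/s)y$. No other bin changes, so \eqref{eq:inv} still holds.

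If $y$ is small, the loop stops with $a_j=b_j+1$ and $a_k\leq b_k$ for all $k\neq j$. Then $b_j$ grows by at least $1$, by (R3), and by at most $y+1\leq s$. So the round ends with $a_j\leq b_j\leq a_j+s-1$. For $k\neq j$, the class $b_k$ is unchanged and $a_k$ has not decreased. Again \eqref{eq:inv} holds.

\textbf{The score.} Since $A$ receives a legal input, $a_j\leq g\ell_g$ for all $j$. By \eqref{eq:inv}, $b_j+1\leq(1+1/s)g\ell_g+s$ for all $j$, and so
\begin{equation}\label{eq:main}
u_g\;\leq\;\Big(1+\frac1s\Big)\ell_g+\frac sg.
\end{equation}
Finally, $\ell_g\leq v^*\leq2$ and $t=s/\sqrt g$ lies in $[1,2]$, which gives $u_g-\ell_g\leq(2/t+t)/\sqrt g\leq 3/\sqrt g$.
\end{proof}

Theorem~\ref{thm:main} contains the main result of \cite{LCB}, Theorem~2.1 there. Inequality \eqref{eq:main} also yields the explicit estimates of that paper, its Corollary~2.3 and Theorem~2.4, for every $m$ and $g$.

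\begin{corollary}
Let $h=g+m\sqrt g+1$, $g'=h+\sqrt h$ and $G=\lceil g'\rceil$. Then
\[
v^*\geq\Big(u_g-\frac{m\sqrt g+2}{g}\Big)\frac{g}{g'}
\qquad\text{and}\qquad
\ell_G\leq v^*\leq\Big(\ell_G+\frac{m\sqrt g+2}{G}\Big)\frac Gg.
\]
\end{corollary}

\begin{proof}
For every integer $k\geq g$, inequality \eqref{eq:main} at granularity $k$ gives
\[
u_k\leq\Big(1+\frac1{\sqrt k}\Big)\ell_k+\frac1{\sqrt k}+\frac1k
\leq\frac{(g+\sqrt g)\,\ell_k+\sqrt g+1}{g}
\leq\frac{g'\ell_k+m\sqrt g+2}{g}.
\]
For the first claim, take $k=g$ and use $\ell_g\leq v^*$. For the second, take $k=G$ and use $\ell_G\leq v^*\leq u_G$ and $g'\leq G$.
\end{proof}

\textbf{Remark:} the sharper estimate still says little at small granularities. In the example of \cite{LCB}, with $m=4$ and $u_{22}$ taken to be $31/22$, inequality \eqref{eq:main} gives $v^*\geq 65/66$ in place of $v^*\geq0.212$. This remains below the trivial bound $1$.

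\section{Conclusion}

A strategy for the lower bound game can be turned into a strategy for the upper bound game of the same granularity, and a single invariant controls the loss. Both computational methods therefore converge, and any granularity $g\geq 9/\varepsilon^2$ determines $v^*$ to within $\varepsilon$ for every number of bins. We do not know whether the order $1/\sqrt g$ for the gap $u_g-\ell_g$ can be improved.

\end{document}
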